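# Convergence of smoothed quantization by random representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

The smoothed quantization of Šmíd and Kozmík replaces a finite-horizon Markov process by one that depends on its past only through finitely many values. Their main theorem says that, in dimension one and under Lipschitz, absolute continuity and tail assumptions, this approximation can be made arbitrarily accurate in the nested distance. We give a short proof by drawing the representative of each cell at random from the unconditional distribution restricted to that cell. If the dynamics are Lipschitz in the state with an integrable constant, and a moment of order greater than one is finite, the proof yields an error $O(1/k)$ with $k$ cells per stage. This order cannot be improved in general. Convergence without a rate needs only finite first moments. Both results extend to dimension $p$, with $k^p$ cells, if the representatives are not required to form a product grid. We also reprove the general upper bound of Šmíd and Kozmík.

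## 1 Introduction

A multistage stochastic program can seldom be solved until its random process has been simplified. Since decisions depend on the information gathered so far, the simplified process has to imitate the conditional distributions of the original one. The nested distance of Pflug and Pichler (2012) measures how well it does so. Bounds on this distance for quantized and for randomly sampled scenario trees are given in Pflug and Pichler (2026).

For Markov processes, a finite set of states per stage may replace the tree. Šmíd and Kozmík (2024) proposed such an approximation that also retains the tails. They divide the state space into cells, run a finite skeleton chain on representatives of the cells, and spread each state over its cell according to the unconditional distribution. Their Theorem 1 bounds the nested distance between the process and this *smoothed quantization*. Their Theorem 2, which is our main subject, shows that in dimension one the distance can be made to tend to zero.

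The difficulty lies in the unbounded cells. Smoothing can move a point far within such a cell, and the skeleton does not visit the cell with its true probability. The original proof controls this discrepancy by two linked recursions, whose constants are Lipschitz constants of four auxiliary functions and depend on the covering. It then imports a convergence theorem for quantizations from Šmíd (2009) and selects the coverings by a diagonal argument. We are not aware of another proof.

In the present paper, we remove the discrepancy by choosing the representatives at random. On average over this choice, the skeleton has exactly the marginal distributions of the original process. One recursion, $a_t\le K_ta_{t-1}+\delta_t$, then bounds the mean error, and some choice is at least as good as the mean. The auxiliary functions, absolute continuity and the diagonal argument are no longer needed, and the cells are explicit. No result of Šmíd and Kozmík (2024) or Šmíd (2009) is used.

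The ingredients have a long history. Driving a process and its skeleton by the same noise, and the resulting recursion, come from Markovian quantization (Pagès et al. 2004; Pagès and Sagna 2015). Averaging a transition kernel over cells is the method of Ulam (1960); for Markov decision processes, see Saldi et al. (2017) and Bicer et al. (2025). Random grids were used in dynamic programming by Rust (1997). Our cells are obtained by companding (Bennett 1948), and the estimate for them is a form of the bound of Pierce (1970). Our contribution is the observation that one random representative per cell reduces the convergence theorem to these elementary tools.

The paper is organized as follows. We recall the nested distance (Sect. 2) and the smoothed quantization, for which we reprove the upper bound (Sect. 3). We then prove convergence, independently of that bound (Sect. 4), and conclude (Sect. 5). The extension to measurable dynamics is proved in the Appendix.

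## 2 Nested distance

All processes are indexed by $\{0,\dots,T\}$, take values in $\mathbb R^p$, start at the same deterministic point $\xi_0$ and have finite first moments. We write $\|\cdot\|$ for the $l_1$ norm, $W$ for the corresponding Wasserstein distance of order one, and $\bar x_t=(x_1,\dots,x_t)$. For a transition kernel $\mu$, the symbol $\mu(x)$ denotes the distribution $\mu(\bullet|x)$. Empty products equal one.

**Definition 1** A joint distribution of $\xi$ and $\varsigma$ is a *nested transportation* if, for each $t$ and conditionally on $(\bar\xi_{t-1},\bar\varsigma_{t-1})$, the variables $\xi_t$ and $\varsigma_t$ have distributions $\mathbb P[\xi_t\in\bullet|\bar\xi_{t-1}]$ and $\mathbb P[\varsigma_t\in\bullet|\bar\varsigma_{t-1}]$, respectively. The *nested distance* $\mathbf d(\xi,\varsigma)$ is the infimum of the cost $\sum_{t=1}^T\mathbb E\|\xi_t-\varsigma_t\|$ over all nested transportations.

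**Proposition 1** *Let $\xi$ and $\varsigma$ be adapted to a filtration $(\mathcal G_t)$. Suppose that, given $\mathcal G_{t-1}$, the variables $\xi_t$ and $\varsigma_t$ have distributions $\mu_t(\xi_{t-1})$ and $\nu_t(\varsigma_{t-1})$, respectively. Then the processes are Markov with kernels $\mu_t$ and $\nu_t$, and their joint distribution is a nested transportation.*

**Proof** By the tower property, each of the two conditional distributions is unchanged when $\mathcal G_{t-1}$ is replaced by the joint history, or by the history of the process concerned. □

## 3 Smoothed quantization

Let $\xi$ be a Markov process with kernels $\mu_t$ and unconditional distributions $\tilde\mu_t=\mathcal L(\xi_t)$. We write it as

$$\xi_t=g_t(\xi_{t-1},U_t),\qquad 1\le t\le T,\tag{1}$$

where the $U_t$ are independent, $g_t$ is measurable, and $g_t(x,U_t)$ has distribution $\mu_t(x)$ for every $x$. Such a representation always exists, even with $U_t$ uniform on $[0,1]$ (Kallenberg 2002, Lemma 3.22). Where stated, we assume condition (13) of Šmíd and Kozmík (2024): for all $t$, all $x,y\in\mathbb R^p$ and all $u$ in the support of $U_t$,

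$$\|g_t(x,u)-g_t(y,u)\|\le h_t(u)\|x-y\|,\qquad K_t\overset{\rm def}=\mathbb Eh_t(U_t)<\infty.\tag{2}$$

**Definition 2** A *covering* is a finite measurable partition of $\mathbb R^p$ into cells, together with one *representative* in each cell. It is a *grid covering* if each coordinate axis is divided into intervals $(-\infty,c_1),[c_1,c_2),\dots,[c_{k-1},\infty)$ and the cells are their products.

The *rectangular* coverings of Šmíd and Kozmík are the grid coverings whose representatives also form a product set. For $p=1$, the two notions coincide.

Consider a collection of coverings, one for each $1\le t\le T$, with cells $C_{t,i}$ and representatives $e_{t,i}$. Let $r_t(s)$ be the representative of the cell containing $s$, put $r_0\equiv\xi_0$, and let

$$\omega_{t,i}=\tilde\mu_t(\bullet\cap C_{t,i})/\tilde\mu_t(C_{t,i}).$$

If the cell is *null*, that is, $\tilde\mu_t(C_{t,i})=0$, let $\omega_{t,i}$ be the unit mass at some fixed point of the cell.

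**Definition 3** The *smoothed quantization* of $\xi$ is the Markov process $\varsigma$ with $\varsigma_0=\xi_0$ and kernels

$$\nu_t(\bullet|s)=\sum_i\mu_t\big(C_{t,i}\,|\,r_{t-1}(s)\big)\,\omega_{t,i}(\bullet).\tag{3}$$

Its *skeleton* is $\varepsilon_t=r_t(\varsigma_t)$. The collection of coverings is *proper* if $\varsigma$ visits null cells with probability zero.

In words, the next cell is drawn from $\mu_t(\varepsilon_{t-1})$. Then $\varepsilon_t$ is its representative, and $\varsigma_t$ is drawn from $\tilde\mu_t$ conditioned on that cell. This is the construction (10)–(11) of Šmíd and Kozmík, except that they put $\omega_{t,i}=0$ on null cells. For a proper collection, both conventions give the same process.

We first reprove their upper bound.

**Theorem 1** (Šmíd and Kozmík 2024, Theorem 1) *Assume (2). For any collection of coverings and any $1\le t\le T$,*

$$\mathbf d(\bar\xi_t,\bar\varsigma_t)\le(1+K_t)\,\mathbf d(\bar\xi_{t-1},\bar\varsigma_{t-1})+K_t\mathbb E\|\varsigma_{t-1}-\varepsilon_{t-1}\|+\mathbb EW\big(\mu_t(\varepsilon_{t-1}),\nu_t(\varepsilon_{t-1})\big),\tag{4}$$

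*and the right-hand side is at most*

$$\sum_{\tau=1}^{t-1}K_{\tau+1}\lambda_{\tau+1}\sum_iq_{\tau,i}\int\|x-e_{\tau,i}\|\,\omega_{\tau,i}(dx)+\sum_{\tau=2}^t\lambda_\tau\sum_iq_{\tau-1,i}W\big(\mu_\tau(e_{\tau-1,i}),\nu_\tau(e_{\tau-1,i})\big),\tag{5}$$

*where $\lambda_\tau=\prod_{s=\tau+1}^t(1+K_s)$ and $q_{\tau,i}=\mathbb P[\varepsilon_\tau=e_{\tau,i}]$.*

**Proof** For each of the finitely many values $e$ of $\varepsilon_{t-1}$, fix an optimal coupling $\pi_e$ of $\mu_t(e)$ and $\nu_t(e)$. Take any nested transportation of the first $t-1$ stages, and take $U_t$ independent of it. Put $\xi_t=g_t(\xi_{t-1},U_t)$ and $Y=g_t(\varepsilon_{t-1},U_t)$. Draw $\varsigma_t$ from the conditional distribution of the second coordinate of $\pi_{\varepsilon_{t-1}}$, given that the first equals $Y$.

Given the first $t-1$ stages, $\xi_t$ has distribution $\mu_t(\xi_{t-1})$ and $(Y,\varsigma_t)$ has distribution $\pi_{\varepsilon_{t-1}}$. As $\nu_t(\varepsilon_{t-1})=\nu_t(\varsigma_{t-1})$, the extended transportation is nested. Moreover,

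$$\|\xi_t-\varsigma_t\|\le h_t(U_t)\big(\|\xi_{t-1}-\varsigma_{t-1}\|+\|\varsigma_{t-1}-\varepsilon_{t-1}\|\big)+\|Y-\varsigma_t\|.$$

Take expectations, add the cost of the first $t-1$ stages, and take the infimum of that cost. This gives (4). Iterating (4) gives (5), because $\varsigma_0=\varepsilon_0$, $\nu_1(\xi_0)=\mu_1(\xi_0)$, and $\varsigma_\tau$ has distribution $\omega_{\tau,i}$ given $\varepsilon_\tau=e_{\tau,i}$. □

## 4 Convergence

Fix the cells, but not the representatives. For each $t$ and $i$, draw two points $X_{t,i},S_{t,i}\in C_{t,i}$ from $\omega_{t,i}$, all the draws being independent of each other and of $U_1,\dots,U_T$. Define $\xi$ by (1). Starting from $\varepsilon_0=\varsigma_0=\xi_0$, put

$$Y_t=g_t(\varepsilon_{t-1},U_t),\qquad \varepsilon_t=X_{t,I_t},\qquad\varsigma_t=S_{t,I_t},\tag{6}$$

where $I_t$ is the index of the cell containing $Y_t$. The $X_{t,i}$ serve as the representatives, and the $S_{t,i}$ do the smoothing. Expectations below include the randomness of $X$. Let

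$$a_t=\mathbb E\|\xi_t-\varepsilon_t\|,\qquad\delta_t=\mathbb E\|Y_t-\varepsilon_t\|.$$

**Proposition 2**

*(i) For each $1\le t\le T$, both $Y_t$ and $\varepsilon_t$ have distribution $\tilde\mu_t$.*

*(ii) There are deterministic representatives $e=(e_{t,i})$ for which the collection is proper and the smoothed quantization $\varsigma^e$ satisfies $\mathbf d(\xi,\varsigma^e)\le\sum_{t=1}^Ta_t$.*

**Proof** (i) Suppose that $\varepsilon_{t-1}$ has the distribution of $\xi_{t-1}$, as it does for $t=1$. Both are independent of $U_t$, so $Y_t$ has the distribution of $\xi_t$. Since $I_t$ is independent of the points drawn for stage $t$, the distribution of $\varepsilon_t$ is $\sum_i\tilde\mu_t(C_{t,i})\,\omega_{t,i}=\tilde\mu_t$.

(ii) Replace $X$ in (6) by fixed representatives $e$, and denote the resulting value of $\sum_t\mathbb E\|\xi_t-\varsigma_t\|$ by $J(e)$. Then $\varepsilon_{t-1}=r_{t-1}(\varsigma_{t-1})$. Given all $U_\tau$ and $S_{\tau,i}$ with $\tau<t$, the variable $\xi_t$ has distribution $\mu_t(\xi_{t-1})$, and $\varsigma_t$ has distribution $\nu_t(\varsigma_{t-1})$ by (3). Hence $\mathbf d(\xi,\varsigma^e)\le J(e)$ by Proposition 1.

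Now let $X$ be random again. The families $X_{t,\bullet}$ and $S_{t,\bullet}$ have the same distribution and are independent of $(\xi_t,I_t)$, so $\mathbb E\|\xi_t-\varsigma_t\|=a_t$. By Fubini's theorem, $\mathbb EJ(X)=\sum_ta_t$, and so $J(X)\le\sum_ta_t$ with positive probability. By (i), $Y_t$ lies in a null cell with probability zero, so almost every value of $X$ gives a proper collection. Choose a value with both properties. □

**Theorem 2** *Assume (2) and, for some $b>1$, let*

$$M_t\overset{\rm def}=\sum_{j=1}^p\mathbb E\big(1+|\xi_t^j|\big)^b<\infty,\qquad1\le t\le T.$$

*Then, for each $k\ge1$, there is a proper collection of grid coverings, with $k^p$ cells per stage, whose smoothed quantization $\varsigma^{(k)}$ satisfies*

$$\mathbf d(\xi,\varsigma^{(k)})\le\frac{4}{(b-1)k}\sum_{t=1}^T\sum_{\tau=1}^tM_\tau\prod_{s=\tau+1}^tK_s.\tag{7}$$

**Remark 1** Theorem 2 of Šmíd and Kozmík (2024) assumes that $p=1$, that (2) holds, that the $\tilde\mu_t$ are absolutely continuous with tails $O(x^{-a})$ for some $a>1$, and that their auxiliary functions (18)–(20) are Lipschitz. It asserts the existence of a sequence of collections of rectangular coverings along which $\mathbf d(\xi,\varsigma)\to0$. The tail condition makes $M_t$ finite for every $1<b<a$, so that theorem follows from (7) in full.

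**Proof** The pair $(\xi_{t-1},\varepsilon_{t-1})$ is independent of $U_t$, so (2) gives

$$a_t\le\mathbb E\|g_t(\xi_{t-1},U_t)-g_t(\varepsilon_{t-1},U_t)\|+\delta_t\le K_ta_{t-1}+\delta_t,\qquad a_0=0.\tag{8}$$

It remains to choose cells that make $\delta_t$ small. The increasing function $\varphi(x)=\int_0^x(1+|s|)^{-b}ds$ maps $\mathbb R$ onto an interval of length $2/(b-1)$. Divide this interval into $k$ equal parts, and use their preimages on each coordinate axis at each stage. If $x$ and $y$ lie in the same preimage, then

$$\frac{|x-y|}{(1+\max(|x|,|y|))^b}\le|\varphi(x)-\varphi(y)|\le\frac2{(b-1)k},\tag{9}$$

and therefore

$$|x-y|\le\frac2{(b-1)k}\Big((1+|x|)^b+(1+|y|)^b\Big).$$

The points $Y_t$ and $\varepsilon_t$ lie in the same cell, and both have distribution $\tilde\mu_t$ by Proposition 2 (i). Applying the last inequality to each coordinate, we get $\delta_t\le4M_t/((b-1)k)$. Iterating (8) and using Proposition 2 (ii) gives (7). □

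If no rate is wanted, both assumptions of Theorem 2 can be dropped.

**Theorem 3** *For every Markov process $\xi$ with finite first moments, there are proper collections of grid coverings, with $k^p$ cells per stage, such that $\mathbf d(\xi,\varsigma^{(k)})\to0$ as $k\to\infty$.*

**Proof** See the Appendix. □

**Example 1** Let $p=1$ and $\xi_t=\xi_{t-1}U_t$, with $U_t$ lognormal of mean one. This is the price process in the application of Šmíd and Kozmík (2024), and their Example 2 notes that their sufficient conditions for convergence do not cover it. Here (2) holds with $K_t=1$ and all moments are finite. Theorem 2 with $b=2$ gives

$$\mathbf d(\xi,\varsigma^{(k)})\le\frac4k\sum_{\tau=1}^T(T-\tau+1)\,\mathbb E(1+|\xi_\tau|)^2.$$

**Example 2** The order $1/k$ cannot be improved in general. Let $p=1$, $T=2$ and $\xi_t=\xi_{t-1}+U_t$, with $U_t$ standard normal. Take any collection with $k$ cells at the first stage. The mean $m(s)$ of $\nu_2(s)$ takes its values in a set $A$ of at most $k$ points. Under any nested transportation, conditioning on $(\xi_1,\varsigma_1)$ gives

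$$\mathbb E|\xi_2-\varsigma_2|\ge\mathbb E|\xi_1-m(\varsigma_1)|\ge\mathbb E\operatorname{dist}(\xi_1,A).$$

The density of $\xi_1$ is below $1/2$, so $\mathbb P[\operatorname{dist}(\xi_1,A)\le x]\le kx$. Hence $\mathbf d(\xi,\varsigma)\ge\int_0^{1/k}(1-kx)\,dx=1/(2k)$.

## 5 Conclusions

Random representatives make the marginal distributions of the skeleton exact on average, and this reduces the convergence of smoothed quantization to the recursion (8). The choice is also easy to carry out. Under the assumptions of Theorem 2, Markov's inequality applied to $J(X)$ shows that a single draw achieves twice the bound (7) with probability at least one half.

Like the original theorem, our results concern suitably chosen coverings. They do not cover prescribed representatives, such as the cell medians used in the computations of Šmíd and Kozmík. For $p>1$, our representatives need not form a product set. Finally, closeness in the nested distance does not by itself make the approximate optimization problem bounded, so their adjustment against arbitrage remains a separate matter.

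## Appendix: Proof of Theorem 3

Take $U_t$ uniform on $[0,1]$ in (1), and use the cells from the proof of Theorem 2 with $b=2$. By Proposition 2 (ii), it suffices to show that $a_t\to0$ as $k\to\infty$, for each $t$.

Let $R>0$. By (9), any $x,y$ in the same interval satisfy

$$|x-y|\le2(1+R)^2/k+2|x|\mathbf 1_{\{|x|>R\}}+2|y|\mathbf 1_{\{|y|>R\}}.$$

Proposition 2 (i) then gives

$$\delta_t\le2p(1+R)^2/k+4\sum_{j=1}^p\mathbb E\big(|\xi_t^j|\mathbf 1_{\{|\xi^j_t|>R\}}\big).$$

Letting first $k$ and then $R$ tend to infinity, we get $\delta_t\to0$.

We now replace (2) by a standard approximation; a Lusin-type argument serves the same purpose for adapted empirical measures in Backhoff et al. (2022). Bounded Lipschitz functions are dense in $L^1$ of any Borel probability measure on $\mathbb R^p\times[0,1]$. So, for each $\eta>0$, there is such a function $f$ with values in $\mathbb R^p$, not depending on $k$, for which

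$$\mathbb E\|g_t(\xi_{t-1},U_t)-f(\xi_{t-1},U_t)\|\le\eta.$$

The same bound holds with $\varepsilon_{t-1}$ in place of $\xi_{t-1}$, because $(\varepsilon_{t-1},U_t)$ and $(\xi_{t-1},U_t)$ have the same distribution. The first inequality of (8), which does not use (2), therefore gives

$$a_t\le2\eta+\operatorname{Lip}(f)\,a_{t-1}+\delta_t.$$

If $a_{t-1}\to0$, then $\limsup_ka_t\le2\eta$ for every $\eta>0$, so $a_t\to0$. As $a_0=0$, induction on $t$ completes the proof. □

## References

Backhoff J, Bartl D, Beiglböck M, Wiesel J (2022) Estimating processes in adapted Wasserstein distance. Ann Appl Probab 32(1):529–550

Bennett WR (1948) Spectra of quantized signals. Bell Syst Tech J 27(3):446–472

Bicer O, Kara AD, Yüksel S (2025) Quantizer design for finite model approximations, model learning, and quantized Q-learning for MDPs with unbounded spaces. arXiv:2510.04355

Kallenberg O (2002) Foundations of modern probability, 2nd edn. Springer, New York

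Pagès G, Pham H, Printems J (2004) Optimal quantization methods and applications to numerical problems in finance. In: Rachev ST (ed) Handbook of computational and numerical methods in finance. Birkhäuser, Boston, pp 253–297

Pagès G, Sagna A (2015) Recursive marginal quantization of the Euler scheme of a diffusion process. Appl Math Finance 22(5):463–498

Pflug GC, Pichler A (2012) A distance for multistage stochastic optimization models. SIAM J Optim 22(1):1–23

Pflug GC, Pichler A (2026) Approximation of multistage stochastic processes. arXiv:2611.35763

Pierce JN (1970) Asymptotic quantizing error for unbounded random variables. IEEE Trans Inf Theory 16(1):81–83

Rust J (1997) Using randomization to break the curse of dimensionality. Econometrica 65(3):487–516

Saldi N, Yüksel S, Linder T (2017) On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. Math Oper Res 42(4):945–978

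Šmíd M (2009) The expected loss in the discretization of multistage stochastic programming problems: estimation and convergence rate. Ann Oper Res 165(1):29–45

Šmíd M, Kozmík V (2024) Approximation of multistage stochastic programming problems by smoothed quantization. Rev Manag Sci 18:2079–2114

Ulam SM (1960) A collection of mathematical problems. Interscience, New York
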